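\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TML}{\mathsf{TML}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\type}{\mathsf{type}}
\renewcommand{\phi}{\varphi}

\title{A short proof of the bounded agent property\\ for two variable Term Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In term modal logic ($\TML$), modalities are indexed by variables that range over agents. Padmanabha and Ramanujam proved that its two variable fragment, without constants, function symbols or equality, is decidable in 2-\EXPSPACE, by showing that doubly exponentially many agents suffice for satisfiability. We give a short proof that needs no normal form and no translation, and in which singly exponentially many agents suffice. It follows that satisfiability for this fragment is \NEXP-complete over increasing agent models. An additional argument gives the same complexity over constant agent models.
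\end{abstract}

\section{Introduction}

A propositional multi-modal language names its agents in advance, with one modality for each. This is inconvenient for systems whose participants are not known beforehand. Term modal logic ($\TML$), due to Fitting, Thalmann and Voronkov \cite{FTV}, takes the agents to be the elements of a first order domain and lets terms index the modalities. Two variables are enough to say, for example:
\begin{itemize}
\item For each agent there is someone whom it considers possibly faulty:\\
$\forall x\exists y~\Diamond_x P(y)$.
\item Such suspicion is never mutual:\\
$\forall x\forall y~\neg(\Diamond_x P(y)\land\Diamond_y P(x))$.
\end{itemize}

Satisfiability for $\TML$ is undecidable, even if all atoms are propositions \cite{PR18}. Decidable fragments have been obtained by limiting the free variables under a modality \cite{PR18}, following the monodic fragments of Wolter and Zakharyaschev \cite{WZ}, and by tying quantifiers to modalities \cite{OC,PRW}. For first order modal logic, merely restricting to two variables does not give decidability \cite{KKZ}.

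For $\TML$ it does. Padmanabha and Ramanujam \cite{PR19} showed that the two variable fragment $\TML^2$, over a relational vocabulary without constants or equality, has the \emph{bounded agent property}: a satisfiable formula has a model with at most doubly exponentially many agents. They deduced a 2-\EXPSPACE\ upper bound, noted a \NEXP\ lower bound, and left the gap open. Decidability is also the subject of their journal article \cite{PR23}.\footnote{Our comparisons of proofs and bounds refer to \cite{PR19}. We rely on \cite{PR23} only for the results stated in its abstract.} The proof in \cite{PR19} first eliminates predicates and then passes to a normal form that combines those of Fine and Scott. It rebuilds a tree model from the leaves upwards, inserting new agents into the subtrees already built. The type of an agent includes the set of types of all pairs it belongs to, and this costs the second exponential.

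In this paper we prove the bounded agent property directly, with a singly exponential bound. Each agent of the small model keeps its own \emph{view}, which is a map from the new agents to the agents of a given model. Views may differ from one another. We ask only that they provide witnesses, and that the views of $a$ and $b$ agree on the type of the pair $(a,b)$. This is enough because a modality applied to that pair is indexed by $a$ or by $b$. Along an edge labelled $a$, all agents adopt the view of $a$.

The proof consists of one lemma, which extends any map to such a system of views, and one induction on formulas. It also shows that satisfiability is \NEXP-complete; we know of no earlier proof of this upper bound. Section~\ref{sec:constant} extends the results to constant agent models, and is not needed for the theorem of \cite{PR19}.

Some ingredients are borrowed. The use of three sets that supply witnesses to one another cyclically comes from the small model construction for $\FO^2$ by Gr\"adel, Kolaitis and Vardi \cite{GKV}. It also appears in \cite{PR19}, as do types of pairs made of subformulas and the idea that a new agent copies the successors of an old one. What we add is the notion of a system of views, which lets the model be built in a single pass from the root, with no types of individual agents.

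\section{$\TML$ syntax and semantics}

The vocabulary consists of predicate symbols of any arity, where those of arity $0$ are called propositions. There are no constants or function symbols, and no equality.

\begin{definition}[$\TML^2$ syntax]
The formulas of $\TML^2$ are given by
\[
\phi ::= P(z_1,\ldots,z_l)\mid\neg\phi\mid(\phi\land\phi)\mid\exists z~\phi\mid\Diamond_z\phi,
\]
where $P$ has arity $l$ and $z,z_1,\ldots,z_l\in\{x,y\}$.
\end{definition}

We treat $\lor$, $\forall z$ and $\Box_z$ as the usual abbreviations; expanding them increases length only linearly. We write $|\phi|$ for the length of $\phi$ and $\md(\phi)$ for its modal depth.

\begin{definition}[$\TML$ structure]
An \emph{increasing agent model} is a tuple $M=(W,D,\delta,R,\rho)$. Here $W$ and $D$ are non-empty countable sets of worlds and agents, and $\delta$ gives each world $w$ a non-empty set $D_w\subseteq D$. The relation $R\subseteq W\times D\times W$ satisfies $d\in D_w\subseteq D_v$ whenever $(w,d,v)\in R$. Finally, $\rho(w,P)\subseteq D_w^l$ for each $P$ of arity $l$. If $D_w=D$ for all $w$, then $M$ is a \emph{constant agent model}.
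\end{definition}

\begin{definition}[$\TML^2$ semantics]
For $d,e\in D_w$, the notation $M,w\models\phi[d,e]$ means that $\phi$ holds at $w$ when $x$ denotes $d$ and $y$ denotes $e$. Atoms are evaluated by $\rho$, Boolean connectives as usual, and
\[
\begin{array}{lcl}
M,w\models\exists y~\psi[d,e]&\Leftrightarrow&M,w\models\psi[d,e']\text{ for some }e'\in D_w,\\[2pt]
M,w\models\Diamond_x\psi[d,e]&\Leftrightarrow&M,v\models\psi[d,e]\text{ for some }v\text{ with }(w,d,v)\in R.
\end{array}
\]
The clauses for $\exists x$ and $\Diamond_y$ are symmetric. A formula $\phi$ is \emph{satisfiable} if $M,w\models\phi[d,e]$ for some increasing agent model $M$, world $w$ and $d,e\in D_w$.
\end{definition}

Let $\phi^*$ be the result of interchanging $x$ and $y$ throughout $\phi$, bound occurrences included. By the symmetry of the semantics, in every model
\begin{equation}\label{eq:swap}
M,w\models\phi^*[d,e]\quad\Leftrightarrow\quad M,w\models\phi[e,d].
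\end{equation}

\section{Two variable fragment}

Fix a formula $\theta\in\TML^2$ and a model $M=(W,D,\delta,R,\rho)$ with $M,r\models\theta[d_1,d_2]$. Put $n=|\theta|$ and $m=\md(\theta)<n$. Let $\Phi$ be the set of subformulas of $\theta$ and $\theta^*$, and let $T$ be the power set of $\Phi$. Thus $|\Phi|\le 2n$ and $|T|\le 4^n$.

\subsection{Systems of views}

The \emph{type} of a pair $d,e\in D_w$ at $w$ is
\[
\type_w(d,e)=\{\phi\in\Phi\mid M,w\models\phi[d,e]\}\in T.
\]
By \eqref{eq:swap}, two pairs of the same type still have the same type after both are reversed.

\begin{definition}[System of views]
A \emph{system of views} on a set $A$ at a world $w$ is a family $h$ of maps $h_a:A\to D_w$, one for each $a\in A$, with the following properties.
\begin{description}
\item[Agreement.] For all $a,b\in A$,
\[\type_w(h_a(a),h_a(b))=\type_w(h_b(a),h_b(b)).\]
\item[Fullness.] For all $a\in A$ and $e\in D_w$ there is $b\in A$ with
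\[\type_w(h_a(a),h_a(b))=\type_w(h_a(a),e).\]
\end{description}
\end{definition}

Read $h_a(b)$ as the agent of $M$ that $a$ takes $b$ to be. The lemma says that any single map can be completed to a system of views by adding $3|T|$ agents.

\begin{lemma}\label{lem:extend}
Let $g:A\to D_w$ be any map, and let $B$ be a copy of $T\times\mathbb Z_3$ disjoint from $A$. There is a system of views $h$ on $A\cup B$ at $w$ such that $h_a(b)=g(b)$ for all $a,b\in A$.
\end{lemma}

\begin{proof}
For each $t\in T$ choose a pair $(d_t,e_t)\in D_w^2$, of type $t$ at $w$ if there is one and arbitrary otherwise. Extend $g$ to $B$ by $g(t,i)=e_t$.

For $b=(t,i)\in B$ and $a\in A\cup(T\times\{i-1\})$, write $a\to b$ if $\type_w(g(a),e)=t$ for some $e\in D_w$. In that case choose such an $e$ and set
\[
h_a(b)=e,\qquad h_b(a)=d_t.
\]
Arrows lead from $A$ to $B$, or from one of the three layers of $B$ to the next. So we never have both $a\to b$ and $b\to a$, and in particular never $a\to a$. Hence no value has been set twice. In all remaining cases set $h_a(b)=g(b)$. These include the cases $a=b$ and $a,b\in A$.

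\emph{Agreement.} If $a\to b$ with $b=(t,i)$, the two pairs to be compared are $(g(a),e)$ and $(d_t,e_t)$. The first has type $t$, and therefore so does the second. The case $b\to a$ follows by reversing the pairs. If neither arrow is present, both pairs are $(g(a),g(b))$.

\emph{Fullness.} Given $a\in A\cup B$ and $e\in D_w$, let $t=\type_w(g(a),e)$ and pick $i$ with $a\in A\cup(T\times\{i-1\})$. For $b=(t,i)$ we have $a\to b$, so $(h_a(a),h_a(b))$ has type $t$.
\end{proof}

\subsection{Bounded agent property}

\begin{theorem}\label{thm:main}
Every satisfiable $\TML^2$ formula of length $n$ and modal depth $m$ is satisfiable in an increasing agent model with at most $2+3(m+1)4^n$ agents and $2^{O(n^2)}$ worlds.
\end{theorem}

\begin{proof}
Let $\theta$ and $M$ be as above. Put $A_{-1}=\{1,2\}$, and for $0\le k\le m$ obtain $A_k$ from $A_{k-1}$ by adding a fresh copy of $T\times\mathbb Z_3$. Then $K=|A_m|\le 2+3(m+1)4^n$.

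We build a tree model $N$ of height at most $m$. A node at level $k$ has agent set $A_k$, and carries a label $(w,h)$ where $h$ is a system of views on $A_k$ at $w\in W$. We call $u'$ an \emph{$a$-child} of $u$ if $(u,a,u')$ is an edge.

\begin{itemize}
\item \emph{Root.} The root, at level $0$, is labelled $(r,h)$, where $h$ is given by Lemma~\ref{lem:extend} for the map $1\mapsto d_1$, $2\mapsto d_2$.

\item \emph{Children.} Let $u$ be at level $k<m$ with label $(w,h)$. For all $a,b\in A_k$ and $\Diamond_x\psi\in\Phi$ with $M,w\models\Diamond_x\psi[h_a(a),h_a(b)]$, choose a world $v$ witnessing this. Since $D_w\subseteq D_v$, we can apply Lemma~\ref{lem:extend} at $v$ to the map $h_a$, and get a system of views $h'$ on $A_{k+1}$. Give $u$ a new $a$-child labelled $(v,h')$.

\item \emph{Valuation.} At a node labelled $(w,h)$, propositions have the same values as at $w$. Any other atom is evaluated in the view of its first argument: $P(a_1,\ldots,a_l)$ holds iff $(h_{a_1}(a_1),\ldots,h_{a_1}(a_l))\in\rho(w,P)$.
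\end{itemize}

A node has at most $2nK^2$ children, so $N$ has $2^{O(n^2)}$ worlds. If a node at level $k$ has label $(w,h)$, then the label $(v,h')$ of \emph{every} one of its $a$-children satisfies
\begin{equation}\label{eq:edge}
(w,h_a(a),v)\in R\qquad\text{and}\qquad h'_a(b)=h_a(b)\text{ for all }b\in A_k.
\end{equation}

\noindent\textbf{Claim.} Let $\phi\in\Phi$, and let $u$ be a node at level $k\le m-\md(\phi)$ with label $(w,h)$. For all $a,b\in A_k$,
\begin{equation}\label{eq:truth}
N,u\models\phi[a,b]\quad\Leftrightarrow\quad M,w\models\phi[h_a(a),h_a(b)].
\end{equation}

The claim shows that $\theta[1,2]$ holds at the root, and so proves the theorem.

We prove it by induction on $|\phi|$. First, the claim for $\phi$ implies the claim for $\phi^*$:
\begin{align*}
N,u\models\phi^*[a,b]
&\Leftrightarrow M,w\models\phi[h_b(b),h_b(a)]&&\text{by \eqref{eq:swap} and the claim for $\phi$}\\
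&\Leftrightarrow M,w\models\phi^*[h_b(a),h_b(b)]&&\text{by \eqref{eq:swap}}\\
&\Leftrightarrow M,w\models\phi^*[h_a(a),h_a(b)]&&\text{by agreement.}
\end{align*}
As $|\phi^*|=|\phi|$, we may therefore omit the cases $P(y,\ldots)$, $\exists x~\psi$ and $\Diamond_y\psi$. For propositions and atoms $P(x,\ldots)$, the claim is the definition of the valuation. The Boolean cases are immediate. Two cases remain.

For $\exists y~\psi$, the induction hypothesis and then fullness give
\begin{align*}
N,u\models\exists y~\psi[a,b]
&\Leftrightarrow M,w\models\psi[h_a(a),h_a(c)]\text{ for some }c\in A_k\\
&\Leftrightarrow M,w\models\psi[h_a(a),e]\text{ for some }e\in D_w\\
&\Leftrightarrow M,w\models\exists y~\psi[h_a(a),h_a(b)].
\end{align*}

For $\Diamond_x\psi$, we have $k+1\le m-\md(\psi)$. By the induction hypothesis and \eqref{eq:edge}, an $a$-child of $u$ labelled $(v,h')$ satisfies $\psi[a,b]$ iff $M,v\models\psi[h_a(a),h_a(b)]$. If some $a$-child does so, then $M,w\models\Diamond_x\psi[h_a(a),h_a(b)]$, because $(w,h_a(a),v)\in R$. Conversely, if $M,w\models\Diamond_x\psi[h_a(a),h_a(b)]$, then the $a$-child created for $a$, $b$ and $\Diamond_x\psi$ satisfies $\psi[a,b]$.
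\end{proof}

\begin{corollary}\label{cor:nexp}
$\TML^2$ satisfiability over increasing agent models is \NEXP-complete. In particular, it is decidable in 2-\EXPSPACE.
\end{corollary}

\begin{proof}
Given $\theta$, guess a model within the bounds of Theorem~\ref{thm:main}, interpreting only the predicates of $\theta$. Their arities are at most $n$, so the model has a description of size $2^{O(n^2)}$. Evaluate the subformulas of $\theta$, shortest first, at every world and every pair of its agents. This takes time polynomial in $n$ and the size of the description.

The lower bound was noted in \cite{PR19}. The modality-free formulas are exactly those of relational $\FO^2$ without equality, for which satisfiability is \NEXP-hard \cite{Furer} (see also \cite{GKV}).
\end{proof}

\subsection{Constant agent models}\label{sec:constant}

The model $N$ gains agents at each level. When $M$ is a constant agent model, each new agent can be present from the start, as a copy of an older one. Taking many copies of elements in this way is a familiar device for constant domains; compare \cite{WZ}.

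\begin{theorem}
If a $\TML^2$ formula of length $n$ is satisfiable in a constant agent model, then it is satisfiable in one with $2^{O(n^2)}$ agents and $2^{O(n^3)}$ worlds. Satisfiability of $\TML^2$ over constant agent models is \NEXP-complete.
\end{theorem}

\begin{proof}
Suppose that $M$ is a constant agent model, and build $N$ as before. Consider a node $u$ at level $k$ with label $(w,h)$, and an $a$-child $u'$ with label $(v,h')$. Since $D_v=D_w$, fullness of $h$ gives a map $\pi_{u'}:A_{k+1}\to A_k$ such that
\[
\type_w\big(h_a(a),h_a(\pi_{u'}(b))\big)=\type_w\big(h_a(a),h'_a(b)\big)\qquad\text{for all }b\in A_{k+1}.
\]
By \eqref{eq:edge} we can take $\pi_{u'}$ to be the identity on $A_k$. For $b\in A_{k+1}$ and $\Diamond_x\psi\in\Phi$ of modal depth at most $m-k$,
\begin{equation}\label{eq:back}
N,u'\models\psi[a,b]\quad\Rightarrow\quad N,u\models\Diamond_x\psi[a,\pi_{u'}(b)].
\end{equation}
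Indeed, by \eqref{eq:truth} and \eqref{eq:edge} the premise gives $M,w\models\Diamond_x\psi[h_a(a),h'_a(b)]$. The conclusion follows from the choice of $\pi_{u'}$ and \eqref{eq:truth}.

Let $C$ be a set of size $K^{m+2}$. Call $p:C\to A_k$ \emph{large} if each element of $A_k$ has at least $K^{m+1-k}$ preimages. Given a large $p$, a child $u'$ as above, and $c,c'\in C$, there is a large $p':C\to A_{k+1}$ with
\begin{equation}\label{eq:lift}
\pi_{u'}\circ p'=p,\qquad p'(c)=p(c),\qquad p'(c')=p(c').
\end{equation}
To obtain it, split each set $p^{-1}(b)$ into parts indexed by the at most $K$ elements of $\pi_{u'}^{-1}(b)$, each of size at least $K^{m-k}\ge2$. Do this so that whichever of $c,c'$ lie in $p^{-1}(b)$ fall in the part indexed by $b$. Let $p'$ send each part to its index.

Now build a tree model $N'$ with constant agent set $C$. Each node has a label $(u,p)$, where $u$ is a node of $N$ at the same level $k$ and $p:C\to A_k$ is large. The root is labelled by the root of $N$ and any large map $C\to A_0$. For all $c,c'\in C$ and every $p(c)$-child $u'$ of $u$, a node labelled $(u,p)$ gets one $c$-child labelled $(u',p')$, with $p'$ as in \eqref{eq:lift}. An atom $P(c_1,\ldots,c_l)$ holds at a node labelled $(u,p)$ iff $P(p(c_1),\ldots,p(c_l))$ holds at $u$.

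We show by induction on $|\phi|$ that for $\phi\in\Phi$, a node $s$ at level at most $m-\md(\phi)$ with label $(u,p)$, and $c,c'\in C$,
\[
N',s\models\phi[c,c']\quad\Leftrightarrow\quad N,u\models\phi[p(c),p(c')].
\]
Atoms and Boolean connectives are immediate, and quantifiers are preserved because $p$ is onto. By \eqref{eq:swap}, only $\phi=\Diamond_x\psi$ remains. If the right side holds with witness $u'$, then the child created for $c,c',u'$ witnesses the left side, by \eqref{eq:lift} and induction. If the left side is witnessed by a $c$-child labelled $(u',p')$, then $p'(c)=p(c)$, so induction gives $N,u'\models\psi[p(c),p'(c')]$. Now \eqref{eq:back} and $\pi_{u'}\circ p'=p$ give the right side.

The map at the root is onto, so $\theta$ is satisfied there. Each node has at most $2nK^2|C|^2$ children, which gives the size bounds. The complexity follows as in Corollary~\ref{cor:nexp}.
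\end{proof}

\subsection{Example}

Let $\theta$ be the conjunction of the two sentences in the introduction. Take a model $M$ with constant agent set $\mathbb Q$ and a root $r$ at which $P$ is empty. Each agent $d$ has a single successor $v_d$ of $r$, a leaf at which $P$ holds exactly of the numbers greater than $d$. At $r$, the formula $\Diamond_xP(y)$ expresses $x<y$, so $M,r\models\theta$. No restriction of $M$ to finitely many agents satisfies $\theta$ at $r$.

Order automorphisms of $\mathbb Q$ induce automorphisms of $M$, so $\type_r(d,e)$ depends only on whether $d<e$, $d=e$ or $d>e$. On $A=\mathbb Z_3$ define
\[
h_a(a-1)=-1,\qquad h_a(a)=0,\qquad h_a(a+1)=1.
\]
This is a system of views at $r$, smaller than the one Lemma~\ref{lem:extend} would supply. Each agent sees all three types. The pair $(a,a+1)$ is seen as $(0,1)$ by $a$ and as $(-1,0)$ by $a+1$, and these have the same type. If the construction starts from this system, every $a$-child of the root imitates $v_0$, and $a+1$ is the only member of $A$ that satisfies $P$ there. So $\Diamond_xP(y)$ defines a directed triangle at the new root, although each agent sees a linear order.

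\section{Discussion}

We have shown that $\TML^2$, without constants, function symbols or equality, has models of singly exponential size and a \NEXP-complete satisfiability problem, over both increasing and constant agent models.

The proof shows where the restrictions on the language are used. With a constant $\mathbf c$, the formula $\Diamond_{\mathbf c}\psi(x,y)$ would be evaluated in the view of a third agent, and agreement says nothing about how that agent sees the pair. With equality the atomic case fails, since a view may identify distinct agents. Both failures are unavoidable: one constant makes the logic undecidable, and equality destroys the finite model property \cite{PR23}.

We imposed no frame conditions, and the construction does not preserve conditions such as transitivity or symmetry. It would be interesting to know whether systems of views can be adapted to the frame classes of epistemic logic.

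\end{document}
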